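# Worst-Class Error Flow: Sharp PAC-Bayes Control for Any Number of Options and Posterior-Dependent Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin-aware error-flow matrix records how probability leaks to wrong options under perturbation. Li et al. bound its largest column sum by an empirical spectral term plus a remainder of order $\sqrt{K(\mathrm{KL}+K)/m}$. Here $K$ is the number of options, $m$ is the smallest option count, and the perturbations must be fixed before the posterior is learned. We keep the empirical term and remove $K$ from the remainder altogether. The new leading term is $\sqrt{(2\,\mathrm{KL}+\ln(1/\delta))/(2m)}$, and its constants are optimal. A refinement gives the optimal leading term when $K$ may appear, improving on the union bound over options. We then allow the perturbations to be best responses to the learned posterior. For attacks with information budget $b$, the remainder has order $\sqrt{(\mathrm{KL}+1)(b+\ln m)/m}$, again free of $K$. This order is optimal whenever $b\ge\ln m$.

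## 1 Introduction

A model that chooses among $K$ options can look robust on average while one option is close to failure. Li et al. [1] measure this with the largest column sum, VWR, and the spectral norm, VSR, of an error-flow matrix. Let $P$ be a prior, write $\mathrm{KL}=\mathrm{KL}(Q\|P)$, and let $m$ be the smallest option count. Their main result, Theorem 2.10, states that with probability at least $1-\delta$ every posterior $Q$ satisfies

$$
\mathrm{VWR}_\gamma(Q;\mathcal D')\le\sqrt K\,\mathrm{VSR}_\gamma(Q;S')+2\sqrt{\frac{2K\left(\mathrm{KL}+2K\ln9+\ln\frac2\delta\right)}{m}}.\tag{1}
$$

A better guarantee is already known from worst-group analysis [2, 3]. The McAllester–Maurer bound [4], applied to each option and combined by a union bound, gives

$$
\mathrm{VWR}_\gamma(Q;\mathcal D')\le\mathrm{VWR}_\gamma(Q;S')+\sqrt{\frac{\mathrm{KL}+\ln K+\ln(2\sqrt m/\delta)}{2m}}.\tag{2}
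$$

Two questions remain. First, both remainders grow with $K$, even when few options are vulnerable. Second, neither bound permits an attacker who sees the posterior. Li et al. leave model-dependent perturbations open [1, Appendix C]. The usual remedy lets the attacker see each sampled model [5], which can overstate the risk by a constant at every sample size.

We address the first question by letting two independent posterior draws assign weights to the options. For the second, we follow how successive posterior draws reveal information about the attack. We make three contributions:

- We prove (1) with a remainder independent of $K$, and we sharpen the leading term of (2) using an empirical effective number of options (Theorem 2.4).
- We obtain a remainder independent of $K$ for best-response attacks, including worst-case attacks over finite sets and smoothed attacks over Euclidean balls (Theorem 2.6).
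- We prove that the leading constants for fixed perturbations are optimal, and that an attacker's budget must multiply the KL term (Section 3).

## 2 Methodology

### 2.1 Finite-option Error Flow

We use the setting of [1], with $K\ge2$, buffer $\gamma\ge0$ and temperature $\kappa>0$.

**Definition 2.1 (Vulnerable mass).** Trainable coordinates $w$ in a Euclidean space determine measurable scores $s_w(x,k)$ and their softmax $p_w(k\mid x)$. With $\sigma$ the logistic sigmoid, the margin and gate are

$$
\Delta_w(x,j)=s_w(x,j)-\max_{k\ne j}s_w(x,k),\qquad g_w(x,j)=\sigma\!\left(\frac{\gamma-\Delta_w(x,j)}{\kappa}\right).
$$

The vulnerable mass is $\ell_j(w,x)=g_w(x,j)\,(1-p_w(j\mid x))\in(0,1)$.

**Definition 2.2 (Vulnerable risks).** For a perturbed distribution $\mathcal D'$, the matrix $\bar M^Q_{\mathcal D'}$ has zero diagonal and off-diagonal entries

$$
(\bar M^Q_{\mathcal D'})_{ij}=\mathbb E_{w\sim Q}\,\mathbb E_{\mathcal D'}\big[g_w(x',j)\,p_w(i\mid x')\mid y=j\big].
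$$

Its largest column sum is $\mathrm{VWR}_\gamma(Q;\mathcal D')$ and its spectral norm is $\mathrm{VSR}_\gamma(Q;\mathcal D')$. For a perturbed sample $S'$, column $j$ averages over the $m_j$ examples of option $j$.

We condition on the counts and put $m=\min_jm_j\ge1$. The prior does not depend on the sample. We write $|\cdot|_p$ for vector norms, and $a,\hat a\in(0,1)^K$ for the population and empirical column sums. Since $\hat a=(\bar M^Q_{S'})^\top\mathbf 1$,

$$
\mathrm{VWR}_\gamma(Q;S')=|\hat a|_\infty\le|\hat a|_2\le\sqrt K\,\mathrm{VSR}_\gamma(Q;S').\tag{3}
$$

### 2.2 PAC-Bayes Control under a Fixed Protocol

Under a fixed protocol, the perturbed examples are independent, and those of option $j$ have law $\mathcal D'(\cdot\mid y=j)$.

**Definition 2.3 (Effective number of options).** Set $K_{\rm eff}=|\hat a|_2^2/|\hat a|_\infty^2\in[1,K]$ and

$$
\Gamma(B,K_0)=\min\left\{2B+\ln K_0,\ B+\tfrac12\ln(KK_0)\right\}.
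$$

**Theorem 2.4 (Fixed protocol).** Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $Q$:

$$
\mathrm{VWR}_\gamma(Q;\mathcal D')\le|a|_2\le\sqrt K\,\mathrm{VSR}_\gamma(Q;S')+\frac{\sqrt{2\,\mathrm{KL}+\ln\frac1\delta}+\frac32}{\sqrt{2m}},\tag{4}
$$

$$
\mathrm{VWR}_\gamma(Q;\mathcal D')\le\mathrm{VWR}_\gamma(Q;S')+\frac{\sqrt{\Gamma(\mathrm{KL},K_{\rm eff})+\ln\frac3\delta}+\frac94}{\sqrt{2m}}.\tag{5}
$$

Inequality (4) has the hypotheses and empirical term of (1). Its remainder is always smaller by a factor of at least $2\sqrt K$, since its square is at most $(2\,\mathrm{KL}+\ln\frac1\delta+\frac94)/m$.

Inequality (5) has the empirical term of (2). Its complexity $\Gamma$ is below $\mathrm{KL}+\ln K$ by at least $\frac12\ln(K/K_{\rm eff})$. It stays bounded as $K\to\infty$ if $\mathrm{KL}$ and $K_{\rm eff}$ do. The proof is in Appendices A.1 and A.2.

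### 2.3 PAC-Bayes Control under Posterior-Dependent Attacks

Let $z$ denote a labelled example together with any randomness drawn independently of the model. The sampled examples are independent, and identically distributed within each option.

**Definition 2.5 (Attack family).** An attack family is a fixed collection of distributions $\pi_{z,u}$ over perturbed inputs, where $u$ ranges over a compact metric space. They are measurable in $z$ and continuous in $u$ in total variation. The family has *budget* $b$ if some index $u_0$ satisfies $\mathrm{KL}(\pi_{z,u}\|\pi_{z,u_0})\le b$ for all $z,u$. For $z$ of option $j$, a *best response* $u_Q(z)$ attains

$$
\varphi_j(Q,z)=\max_u\int\mathbb E_{w\sim Q}\,\ell_j(w,x')\,\pi_{z,u}(dx').
$$

A measurable choice exists by the measurable maximum theorem. We obtain $\mathcal D'_Q$ and $S'_Q$ by replacing each $z$ with $\pi_{z,u_Q(z)}$ and integrating the matrix entries over that distribution.

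Three examples illustrate the budget.

- A fixed protocol has $b=0$, once the perturbed input is included in $z$.
- The worst of $N$ candidate perturbations has $b=\ln N$. Use the $N$ point masses, and add their uniform mixture as $u_0$.
- A shift $u$ with $|u|_2\le\varrho$, followed by noise $\mathcal N(0,\nu^2I)$, has $b=\varrho^2/(2\nu^2)$ in every input dimension.

**Theorem 2.6 (Posterior-dependent attacks).** Fix an attack family with budget $b$, let $\delta\in(0,1)$, and put $\Lambda=b+\ln(em)$. With probability at least $1-\delta$, every $Q$ satisfies

$$
\mathrm{VWR}_\gamma(Q;\mathcal D'_Q)\le\mathrm{VWR}_\gamma(Q;S'_Q)+210\sqrt{\frac{(\mathrm{KL}+1)\Lambda+\ln\frac{1+R^2}{\delta}}{m}},\tag{6}
$$

where $R=\sqrt K\,\mathrm{VSR}_\gamma(Q;S'_Q)$. On the same event,

$$
\mathrm{VWR}_\gamma(Q;\mathcal D'_Q)\le\sqrt K\,\mathrm{VSR}_\gamma(Q;S'_Q)+210\sqrt{\frac{(\mathrm{KL}+1)\Lambda+\ln\frac2\delta}{m}}.\tag{7}
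$$

The empirical terms are evaluated on perturbations generated against the final posterior. No sample splitting or smoothness of the scores is required. The proof is in Appendices A.3 and A.4.

### 2.4 Consequence for the Deterministic Model

Suppose $Q$ has mean $\mu$, and let $\mathcal D''$ be any perturbed distribution. The mean is $(\gamma,\rho)$-stable if, with $Q$-probability at least $1-\rho$, all scores $s_w$ lie within $\gamma/2$ of $s_\mu$ on the support of $\mathcal D''$. Under this condition, Proposition 2.13 of [1] bounds the worst-class error of the mean model on $\mathcal D''$ by

$$
2(1+e^\gamma)\,\mathrm{VWR}_\gamma(Q;\mathcal D'')+\rho.
$$

Every attack chosen from the family has $\mathrm{VWR}_\gamma(Q;\mathcal D'')\le\mathrm{VWR}_\gamma(Q;\mathcal D'_Q)$. Hence (6) or (7) may be substituted above, even when the test attack targets the mean model itself.

## 3 Lower Bounds

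Both constructions use the softmax and gate of Definition 2.1, with all counts equal to $m$. The proofs are in Appendix A.5.

### 3.1 Leading constants under a fixed protocol

**Proposition 3.1.** Let $m\to\infty$, and let $B\ge2$, $K>m$, $2\le K_0\le K/16$ and $\delta\le1/2$ depend on $m$. Suppose that $c=\Gamma(B,K_0)+\ln(1/\delta)$ satisfies $c/\ln m\to\infty$ and $c/m\to0$. Fix $\eta\in(0,1)$.

For all large $m$ there is a fixed-protocol problem in which, with probability greater than $\delta$, some $Q$ has $\mathrm{KL}\le B$, $K_{\rm eff}\le K_0$ and

$$
\mathrm{VWR}_\gamma(Q;\mathcal D')-\mathrm{VWR}_\gamma(Q;S')\ge(1-\eta)\sqrt{\frac c{2m}}.
$$

If $K_0=2$, the same holds with $\sqrt K\,\mathrm{VSR}_\gamma(Q;S')$ as the empirical term.

Both branches of $\Gamma$ are therefore sharp to leading order. Taking $K_0=2$ and $K\ge2e^{2B}$ shows that the coefficient $2$ of $\mathrm{KL}$ in (4) cannot be lowered.

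### 3.2 The cost of attacking the posterior

**Proposition 3.2.** For all $m\ge1$ and $B,b\ge1$, there is a problem with a Gaussian prior and an attack family of budget $b$ with the following property. With probability at least $1/16$, some Gaussian $Q$ with $\mathrm{KL}\le B$ has

$$
\mathrm{VWR}_\gamma(Q;\mathcal D'_Q)-\sqrt K\,\mathrm{VSR}_\gamma(Q;S'_Q)\ge\frac1{40}\min\left\{1,\sqrt{\frac{Bb}m}\right\}.
$$

For fixed $\delta<1/16$ and $b\ge\max\{1,\ln m\}$, the best remainder valid for all $K$ and all $Q$ with $\mathrm{KL}\le B$ thus has order $\min\{1,\sqrt{Bb/m}\}$. Taking $b=m$ shows that some restriction on the attack family is necessary.

## 4 Related Work

### 4.1 Generalization under Perturbations

Viallard et al. [5] give the closest PAC-Bayes result for attacks on a posterior average. They treat a maximum over sampled perturbations by moving it inside the posterior expectation. Returning to the original empirical risk costs a total-variation term that need not vanish with $m$. Jin et al. [6] obtain worst-class robust bounds for ReLU networks through margins and weight norms.

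For finite candidate sets, another route is to use Zhang's sup-norm covering numbers for entropy-regularized linear classes [7], in the manner of vector contraction [8]. These involve a product of the entropy constraint and $\ln(mN)$. The entropy integral then adds a multiplicative logarithm of $m$, and a union bound adds $\ln K$. Theorem 2.6 avoids both and permits infinite attack families.

### 4.2 PAC-Bayes and Information-Theoretic Tools

Spectral PAC-Bayes bounds for confusion matrices originate with Morvant et al. [9], whose remainder carries a factor $\sqrt K$. The subgroup bounds of [2, 3] carry the logarithm of the number of groups. Product posteriors and their cost $2\,\mathrm{KL}$ are familiar from majority-vote analysis [10, 11]. Here they select the option and control the variance.

Appendix A.3 builds on Maurey's sampling idea, information bounds on selection bias [12], chaining of mutual information [13], and its rate-distortion form [14]. Sharing one convexity budget among all scales is the idea behind Talagrand's ellipsoid theorem and van Handel's interpolation method [15]. We share both the posterior's budget and the attacker's budget among the scales.

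## 5 Conclusion

Spectral control of the worst vulnerable option needs no dependence on the number of options in its remainder. Under a fixed protocol, the leading-order price of this uniformity is exactly a doubling of the KL term. Under best-response attacks, the KL term is multiplied by the attacker's information budget. It remains open whether the additive $\ln m$ in $\Lambda$ can be removed for small positive budgets.

## References

1. Z. Li, B. Wang, J. Hu, X. Huang, Y. Dong. FragileFlow: Spectral control of correct-but-fragile predictions for foundation model robustness. arXiv:2605.08896, 2026.
2. W. Ye, G. Zheng, A. Zhang. Improving group robustness on spurious correlation via evidential alignment. arXiv:2506.11347, 2025.
3. H. Atbir, F. Cherfaoui, G. Metzler, E. Morvant, P. Viallard. PAC-Bayesian bounds on constrained $f$-entropic risk measures. AISTATS, 2026.
4. A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
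5. P. Viallard, G. Vidot, A. Habrard, E. Morvant. A PAC-Bayes analysis of adversarial robustness. NeurIPS, 2021.
6. G. Jin, S. Wu, J. Liu, T. Huang, R. Mu. Enhancing robust fairness via confusional spectral regularization. ICLR, 2025.
7. T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR 2, 2002.
8. D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
9. E. Morvant, S. Koço, L. Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. ICML, 2012.
10. A. Lacasse, F. Laviolette, M. Marchand, P. Germain, N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. NIPS, 2006.
11. A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. NeurIPS, 2020.
12. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
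13. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
14. J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
15. R. van Handel. Chaining, interpolation, and convexity. J. Eur. Math. Soc. 20, 2018.
16. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. 334, 2002.

## A Proofs

We may assume $\mathrm{KL}<\infty$. *Change of measure* means the Donsker–Varadhan inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^h$. We write $\mathrm{kl}$ for binary relative entropy and $I$ for mutual information.

### A.1 Two preliminary lemmas

**Lemma A.1.** Let $\xi,\xi'\in[0,1]$ be possibly dependent random variables with means $r,s>0$. For every $t\ge0$,

$$
\mathbb E\,e^{-t(r\xi'+s\xi)}\le e^{-2trs+t^2rs/2}.
$$

*Proof.* The left side is nonincreasing in $t$, and the right side increases for $t\ge2$. So assume $t\le2$ and, by symmetry, $r\le s$. Put $q=r/s$, $\tau=ts\le2$, $\alpha=1-e^{-tr}$ and $\beta=1-e^{-ts}$. Convexity, the bound $\mathbb E\xi\xi'\le r$, and Hoeffding's lemma give

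$$
\mathbb E\,e^{-t(r\xi'+s\xi)}\le\mathbb E(1-\alpha\xi')(1-\beta\xi)\le1-\alpha s-\beta r+\alpha\beta r=1-s+se^{-h}\le e^{-sh+h^2/8},
$$

where $h=h(\tau)=q\tau-\ln(1-q+qe^{-\tau})$. We must show that $s(2q\tau-h)+h^2/8\le q\tau^2/2$.

With $A=(1-q)(e^\tau-1)$, we have $h'=q(2+A)/(1+A)$, so $h\le2q\tau$. Since $s\le1$, it suffices to prove

$$
h-h^2/8\ge q(2\tau-\tau^2/2)\qquad(0\le\tau\le2).
$$

Both sides vanish at zero. The difference of their derivatives is at least

$$
\left(1-\frac{q\tau}2\right)h'-q(2-\tau)=\frac{q(1-q)}{2(1+A)}\Big[\tau A+2+\tau-(2-\tau)e^\tau\Big].
$$

The function $2+\tau-(2-\tau)e^\tau$ vanishes at zero together with its derivative, and its second derivative is $\tau e^\tau$. The bracket is therefore nonnegative. ∎

**Lemma A.2.** Let $n\in\{1,2\}$, and let $T\ge0$ be a function of the sample and of $(w_1,\dots,w_n)$. Suppose $\Pr(T>t)\le e^{-t}$ for all $t\ge0$ and each fixed $(w_1,\dots,w_n)$. With probability at least $1-\delta$, every $Q$ satisfies

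$$
\sqrt{\mathbb E_{Q^{\otimes n}}T}\le\sqrt{n\,\mathrm{KL}+\ln(1/\delta)}+\tfrac32.
$$

*Proof.* The function $\psi(t)=t-2\ln(2+t)+\ln2$ is convex and increasing on $[0,\infty)$. Comparison with an exponential variable gives $\mathbb Ee^{\psi(T)}\le\int_0^\infty2(2+t)^{-2}dt=1$.

Apply Markov's inequality to $\mathbb E_{P^{\otimes n}}e^{\psi(T)}$, then change of measure and Jensen's inequality. With probability at least $1-\delta$, every $Q$ satisfies

$$
\psi(\mathbb E_{Q^{\otimes n}}T)\le y^2,\qquad y=\sqrt{n\,\mathrm{KL}+\ln(1/\delta)}.
$$

Since $\frac{17}4+3y+y^2\le\frac{17}4e^{3y/2}$, we have $\psi((y+\frac32)^2)\ge y^2+\frac94+\ln2-2\ln\frac{17}4>y^2$. ∎

### A.2 Proof of Theorem 2.4

The argument applies to arbitrary measurable losses in $(0,1]$. Let $r_k(w)$ and $\hat r_k(w)$ be the population and empirical mean losses on option $k$, so that $a=\mathbb E_Qr$ and $\hat a=\mathbb E_Q\hat r$. For a pair $(w,w')$ define

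$$
c_k=r_k(w)r_k(w'),\qquad F=\sum_kc_k,\qquad D_k=c_k-\tfrac12\big(r_k(w)\hat r_k(w')+r_k(w')\hat r_k(w)\big).
$$

For a fixed pair the $D_k$ are independent, and Lemma A.1 gives

$$
\mathbb Ee^{\lambda D_k}\le e^{\lambda^2c_k/(8m)}\qquad(\lambda\ge0).\tag{8}
$$

A bar will denote expectation under $Q\otimes Q$. Thus $\bar c_k=a_k^2$, $\bar F=|a|_2^2$ and $\bar D_k=a_k(a_k-\hat a_k)$.

**Step 1: The Euclidean norm.** By (8) and Chernoff's bound, $T_1=2m(\sum_kD_k)_+^2/F$ meets the hypothesis of Lemma A.2. Two applications of Cauchy–Schwarz give

$$
|a|_2\big(|a|_2-|\hat a|_2\big)\le\sum_k\bar D_k\le|a|_2\sqrt{\bar T_1/(2m)}.
$$

So, with probability at least $1-\delta$, every $Q$ satisfies

$$
|a|_2\le|\hat a|_2+\beta_\delta,\qquad\beta_\delta=\frac{\sqrt{2\,\mathrm{KL}+\ln(1/\delta)}+\frac32}{\sqrt{2m}}.\tag{9}
$$

Together with (3), this proves (4).

**Step 2: One option and two draws.** Define

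$$
T_2=\max_k\left(\frac{2m(D_k)_+^2}{c_k}-\ln\frac F{c_k}\right)_+.
$$

By (8), $\Pr(T_2>t)\le\sum_k(c_k/F)e^{-t}=e^{-t}$. Fix $j$. Since $\ln x\le x/e$,

$$
\ln\frac F{c_j}\le\ln\frac{|a|_2^2}{a_j^2}+\frac F{e|a|_2^2}+\frac{a_j^2}{ec_j}.
$$

Consequently,

$$
\sqrt{2m}\,D_j\le\sqrt{c_j\left(T_2+\ln\frac{|a|_2^2}{a_j^2}+\frac F{e|a|_2^2}\right)}+\frac{a_j}{\sqrt e}.
$$

Average, apply Cauchy–Schwarz, and divide by $a_j$:

$$
\sqrt{2m}\,(a_j-\hat a_j)\le\sqrt{\bar T_2+\ln\frac{|a|_2^2}{a_j^2}+\frac1e}+\frac1{\sqrt e}.\tag{10}
$$

**Step 3: One option and one draw.** Put $v_k=\min\{r_k(w),1/4\}$. Hoeffding's lemma and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\mathbb Ee^{\lambda(r_k-\hat r_k)}\le e^{\lambda^2v_k/(2m)}$ for $\lambda\ge0$. As in Step 2,

$$
T_3=\max_k\left(\frac{m(r_k-\hat r_k)_+^2}{2v_k}-\ln\frac{|r|_1}{r_k}\right)_+
$$

meets the hypothesis of Lemma A.2, now with $n=1$. Splitting the logarithm in the same way, and using $4v_j\le1$ and $v_j\le r_j$, gives

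$$
2m(r_j-\hat r_j)_+^2\le T_3+\ln\frac{|a|_1}{a_j}+\frac{|r|_1}{e|a|_1}+\frac{4a_j}e.
$$

By Jensen's inequality,

$$
\sqrt{2m}\,(a_j-\hat a_j)\le\sqrt{\bar T_3+\ln\frac{|a|_1}{a_j}+\frac5e}.\tag{11}
$$

**Step 4: Empirical complexity.** Apply Lemma A.2 to each of $T_1,T_2,T_3$ with failure probability $\delta/3$. Let $j$ maximize $a_j$. If $a_j\le|\hat a|_\infty+\beta_{\delta/3}$, the bound with the first branch of $\Gamma$ already holds. Otherwise (9) gives

$$
\frac{|a|_2}{a_j}\le\frac{|\hat a|_2+\beta_{\delta/3}}{|\hat a|_\infty+\beta_{\delta/3}}\le\sqrt{K_{\rm eff}}.
$$

Insert this in (10) and use the triangle inequality in the form

$$
\sqrt{(y+\tfrac32)^2+l+c}\le\sqrt{y^2+l}+\sqrt{\tfrac94+c}\qquad(y,l,c\ge0).\tag{12}
$$

Since $\sqrt{9/4+1/e}+1/\sqrt e<9/4$, the first branch follows.

Let $\beta'$ be the remainder in (5) with the second branch of $\Gamma$. Then $\beta_{\delta/3}\le\sqrt2\,\beta'$. We may assume $a_j>|\hat a|_\infty+\beta'$, in which case

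$$
\frac{|a|_1}{a_j}\le\sqrt K\,\frac{|\hat a|_2+\sqrt2\,\beta'}{|\hat a|_\infty+\beta'}\le\sqrt{2KK_{\rm eff}}.
$$

Insert this in (11) and apply (12). Since $\sqrt{9/4+5/e+\frac12\ln2}<9/4$, the second branch follows. ∎

### A.3 Best responses for a single option

Posteriors with finite KL have densities in the separable space $L^1(P)$, and $\varphi_j(Q,z)$ is 1-Lipschitz in $Q$ for total variation. Each supremum over posteriors below can therefore be taken over a fixed countable subset.

**Lemma A.3.** Fix an option and omit its index. For any $m\ge1$, i.i.d. examples $z_1,\dots,z_m$, and $B\ge1$,

$$
\mathbb E\sup_{Q:\,\mathrm{KL}\le B}\left(\mathbb E_z\varphi(Q,z)-\frac1m\sum_{i=1}^m\varphi(Q,z_i)\right)\le100\sqrt{\frac{B\Lambda}m},\qquad\Lambda=b+\ln(em).
$$

*Proof.* Fix the examples and let $\varepsilon$ be uniform on $\{-1,1\}^m$. Assign to each $\varepsilon$ any posterior $Q_\varepsilon$ with $\mathrm{KL}(Q_\varepsilon\|P)\le B$, and set $X_i=\varphi(Q_\varepsilon,z_i)$. By symmetrization, it suffices to prove

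$$
\tfrac1m\mathbb E\langle\varepsilon,X\rangle\le50\sqrt{B\Lambda/m}.\tag{13}
$$

Write $\|V\|=(\mathbb E|V|_2^2/m)^{1/2}$ for a random vector $V\in\mathbb R^m$. Given $\varepsilon$, draw $w_1,w_2,\dots$ independently from $Q_\varepsilon$. Define

$$
W_k=(w_1,\dots,w_{2^k}),\qquad G_k(W_k)=\mathbb E[X\mid W_k],\qquad d_k=\|X-G_k(W_k)\|.
$$

The $d_k$ are nonincreasing, and $d_0^2\le1/4$. Let $L=\lceil\log_2m\rceil$.

**Step 1: Sharing the attack budget among scales.** We claim that

$$
\sum_{k=0}^L2^kd_k^2\le4\Lambda.\tag{14}
$$

Fix $i$. Given $\varepsilon$, draw a perturbed input $U$ from the best response to $Q_\varepsilon$ at $z_i$, independently of the $w_t$. Put $y_\varepsilon(x)=\mathbb E_{w\sim Q_\varepsilon}\ell(w,x)$ and $b_k=I(U;W_k\mid W_{k-1})$. The chain rule, data processing and the budget condition give

$$
\sum_{k=1}^Lb_k\le I(U;\varepsilon)\le b.
$$

Fix $k\ge1$ and put $n=2^{k-1}$. Let $(\varepsilon',U')$ be a conditionally independent copy of $(\varepsilon,U)$ given $W_k$, and let $X'_i=\varphi(Q_{\varepsilon'},z_i)$. The best response to $Q_\varepsilon$ is also an admissible attack on $Q_{\varepsilon'}$. Moreover, $U$ is independent of $\varepsilon'$ given $\varepsilon$. Therefore

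$$
X_i-X'_i\le\mathbb E\big[y_\varepsilon(U)-y_{\varepsilon'}(U)\mid\varepsilon,\varepsilon'\big].
$$

Exchangeability and Jensen's inequality now give

$$
\mathbb E\operatorname{Var}(X_i\mid W_k)=\mathbb E(X_i-X'_i)_+^2\le\mathbb E\big(y_\varepsilon(U)-y_{\varepsilon'}(U)\big)^2.
$$

Let $f(x)=\frac1n\sum_{t=n+1}^{2n}\ell(w_t,x)$ and $\xi(x)=f(x)-y_\varepsilon(x)$. Insert $f(U)$ in the last difference, and exchange the two copies in the second term. This yields

$$
\mathbb E\operatorname{Var}(X_i\mid W_k)\le2\,\mathbb E\xi(U)^2+2\,\mathbb E\xi(U')^2.
$$

Since $U$ is independent of the draws given $\varepsilon$, we have $\mathbb E\xi(U)^2\le1/(4n)$.

For fixed $x$, and given $(\varepsilon,W_{k-1})$, the variable $\xi(x)$ is centered and sub-Gaussian with variance proxy $1/(4n)$. Hence $\mathbb E[e^{n\xi(x)^2}\mid W_{k-1}]\le\sqrt2$. Conditionally on $W_{k-1}$, change measure from the joint law of $U'$ and $(\varepsilon,W_k)$ to the product of their laws:

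$$
n\,\mathbb E\xi(U')^2\le I(U';\varepsilon,W_k\mid W_{k-1})+\tfrac12\ln2=b_k+\tfrac12\ln2.
$$

The equality holds because $U'$ is independent of $\varepsilon$ given $W_k$, and $(U',W_k)$ has the law of $(U,W_k)$.

Thus $2^k\,\mathbb E\operatorname{Var}(X_i\mid W_k)\le4b_k+1+2\ln2$. Summing over $k$ and averaging over $i$ bounds the left side of (14) by $\frac14+4b+(1+2\ln2)L\le4\Lambda$.

**Step 2: Sharing the posterior budget among scales.** Put $I_k=I(\varepsilon;W_k)$. These numbers are finite, and $I_0\le B$. Let $\widetilde W_k$ consist of the next $2^k$ draws after $W_k$. The two blocks are i.i.d. given $\varepsilon$, so the chain rule gives

$$
J_k:=I(W_k;\widetilde W_k)=2I_k-I_{k+1}.
$$

By telescoping,

$$
\sum_{k\ge0}2^{-k}J_k\le2I_0\le2B.\tag{15}
$$

We next approximate $X$ using only $J_k$ information. Draw $W_k^*$ from the conditional law of $\widetilde W_k$ given $W_k$, independently of $\varepsilon$ given $W_k$. Set $Y_k=G_k(W_k^*)$. The pair $(W_k,W_k^*)$ has the law of $(W_k,\widetilde W_k)$. Data processing and the triangle inequality give

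$$
I(\varepsilon;Y_k)\le J_k,\qquad\|X-Y_k\|\le d_k+\|G_k(W_k)-G_k(\widetilde W_k)\|\le3d_k.
$$

Both properties depend only on the law of $(\varepsilon,Y_k)$. We may therefore realize $Y_0,\dots,Y_L$ independently given $\varepsilon$. Then $I(\varepsilon;Y_k,Y_{k+1})\le J_k+J_{k+1}$.

**Step 3: Chaining.** For any random vector $V$, Pinsker's inequality and independence of the signs give

$$
\sum_i\mathbb E\big(\mathbb E[\varepsilon_i\mid V]\big)^2\le2\sum_iI(\varepsilon_i;V)\le2I(\varepsilon;V).
$$

Hence $\frac1m\mathbb E\langle\varepsilon,V\rangle\le\|V\|\sqrt{2I(\varepsilon;V)/m}$. Apply this to $Y_0$ and to each $Y_{k+1}-Y_k$, and apply Cauchy–Schwarz to $X-Y_L$:

$$
\frac1m\mathbb E\langle\varepsilon,X\rangle\le\sqrt{\frac{2J_0}m}+6\sqrt{\frac2m}\sum_{k=0}^{L-1}d_k\sqrt{J_k+J_{k+1}}+3d_L.
$$

By (14), (15) and Cauchy–Schwarz, the sum is at most $\sqrt{4\Lambda\cdot6B}$. Also $J_0\le2B$ and $d_L^2\le4\Lambda/m$. The total is at most $(2+6\sqrt{48}+6)\sqrt{B\Lambda/m}$, which proves (13). ∎

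### A.4 Proof of Theorem 2.6

Here $a_j$ and $\hat a_j$ are the population and empirical means of $\varphi_j(Q,z)$. Let $r_k(w)$ and $\hat r_k(w)$ be the mean losses under the reference attack $u_0$, and define $c_k$ and $F$ from them as in Appendix A.2. Since $u_0$ is admissible, $\mathbb E_Q\hat r\le\hat a$ coordinatewise. By (3), $|\mathbb E_Q\hat r|_2\le R$.

**Step 1: Weights on the options.** The numbers $q_j=\mathbb E_{P\otimes P}[c_j/F]$ are positive, sum to one, and do not depend on the sample. We claim that, for all $Q$ and $j$,

$$
\ln\frac1{q_j}\le\frac{4\,\mathrm{KL}+4b+8}{a_j}+2\ln|\mathbb E_Qr|_2.\tag{16}
$$

Let $h(w)$ be the population loss of $w$ on option $j$ under the attack $u_Q$. Then $\mathbb E_Qh=a_j$, so $A=\{h\ge a_j/2\}$ has $Q(A)\ge a_j/2$. Data processing gives

$$
b\ge\mathrm{kl}(h(w)\|r_j(w))\ge h(w)\ln\frac1{r_j(w)}-\ln2.
$$

Thus $\ln(1/r_j)\le2(b+\ln2)/a_j$ on $A$.

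Let $Q_A=Q(\cdot\mid A)$. Splitting relative entropy over $A$ and its complement gives $Q(A)\,\mathrm{KL}(Q_A\|P)\le\mathrm{KL}+\ln2$. Also $\mathbb E_{Q_A\otimes Q_A}F\le4|\mathbb E_Qr|_2^2/a_j^2$. By change of measure and Jensen's inequality,

$$
\ln\frac1{q_j}\le2\,\mathrm{KL}(Q_A\|P)+\mathbb E_{Q_A\otimes Q_A}\ln\frac F{c_j}\le\frac{4\,\mathrm{KL}+4b+8\ln2}{a_j}+2\ln\frac2{a_j}+2\ln|\mathbb E_Qr|_2.
$$

Since $2\ln(2/a_j)\le4/(ea_j)$ and $8\ln2+4/e<8$, (16) follows.

**Step 2: Concentration.** We use Bousquet's inequality [16]. Let $Z$ be the supremum of empirical means, over $n$ i.i.d. observations, of a countable class of centered functions bounded by $1$ in absolute value and with variance at most $v$. With probability at least $1-e^{-t}$,

$$
Z\le\mathbb EZ+\sqrt{\frac{2t(v+2\mathbb EZ)}n}+\frac t{3n}\le2\,\mathbb EZ+\sqrt{\frac{2vt}n}+\frac{4t}{3n}.
$$

Take $j\in[K]$, $B\in\{1,\dots,m\}$ and $v\in\{1/m,2/m,\dots,1\}$. Apply the inequality to the functions $a_j(Q)-\varphi_j(Q,\cdot)$ with $\mathrm{KL}\le B$ and $a_j(Q)\le v$, whose variances are at most $v$. Use $n=m_j$ and $t=t_j:=\ln(2m^2/(\delta q_j))$.

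Lemma A.3 bounds $\mathbb EZ$, and $(b+\ln(ex))/x$ decreases for $x\ge1$. A union bound shows that, with probability at least $1-\delta/2$,

$$
a_j-\hat a_j\le200\sqrt{\frac{B\Lambda}m}+\sqrt{\frac{2vt_j}m}+\frac{4t_j}{3m}\tag{17}
$$

holds throughout all these classes. We intersect this event with (9), applied to the reference losses with failure probability $\delta/2$.

**Step 3: Combining the estimates.** Fix $Q$ and $j$, and let $\beta$ be the square root in (6). We may assume $a_j>210\beta$. Then $m^{-1/2}\le\beta<1/210$.

Choose $B=\max\{1,\lceil\mathrm{KL}\rceil\}$ and $v=\lceil ma_j\rceil/m$. These satisfy $B\le\mathrm{KL}+1\le m$ and $v\le2a_j$. From (9),

$$
|\mathbb E_Qr|_2\le R+\beta_{\delta/2}\le R+3\beta\le R+1.
$$

Now (16) and $(R+1)^2\le2(1+R^2)$ give

$$
t_j\le\frac{8(\mathrm{KL}+1)\Lambda}{a_j}+\ln(4m^2)+\ln\frac{1+R^2}\delta\le\frac{10m\beta^2}{a_j}.
$$

In (17), the variance $v\le2a_j$ cancels this factor $1/a_j$:

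$$
a_j-\hat a_j\le200\beta+\sqrt{40}\,\beta+\frac{40\beta^2}{3a_j}\le210\beta.
$$

This proves (6). If $R\ge1$, then (7) is trivial. Otherwise it follows from (6) and (3). ∎

### A.5 Proofs of the lower bounds

We first realize prescribed losses by scores. Let each input record its option $j$, and set all wrong-option scores to zero. Then $\ell_j$ is a continuous decreasing function of $s_w(x,j)$ with range $(0,1)$. The off-diagonal entries of each column are equal, so comparison with the Frobenius norm gives

$$
\sqrt K\,\mathrm{VSR}_\gamma(Q;S')\le\sqrt{K/(K-1)}\;|\hat a|_2.\tag{18}
$$

We describe losses with values in $\{0,1\}$. Once all other parameters are fixed, replace these values by $\zeta$ and $1-\zeta$. The column sums move by at most $\zeta$, and the final inequalities below have slack. They therefore persist for small $\zeta>0$.

*Proof of Proposition 3.1.* Put

$$
B_1=\min\{B,\tfrac12\ln(K/K_0)\}\ge\ln4,\qquad K'=\lceil K_0e^{2B_1}/m^2\rceil\le K,\qquad N=\lfloor e^{B-B_1}\rfloor.
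$$

Then $K'N\ge\delta e^c/(2m^2)$. Under $P$, the coordinates of $w=(v_1,\dots,v_{K'},\tau)$ are independent. Each $v_j$ is Bernoulli with mean $e^{-B_1}$, and $\tau$ is uniform on $[N]$. Each input carries independent fair bits $h_1,\dots,h_N$. The loss is $v_jh_\tau$ on option $j\le K'$, and zero on the remaining options.

Let $Q_{j,t}$ be $P$ conditioned on $v_j=1$ and $\tau=t$. It has $\mathrm{KL}=B_1+\ln N\le B$ and $a_j=1/2$.

Set $\beta=(1-\eta/2)\sqrt{c/(2m)}$ and $q=\lfloor m(1/2-\beta)\rfloor/m$. For large $m$ we have $q\ge1/4$. The sample means of bit $t$ on option $j$ are independent across the $K'N$ pairs $(j,t)$. By the standard binomial estimate, each equals $q$ with probability

$$
p\ge\frac{e^{-m\,\mathrm{kl}(q\|1/2)}}{m+1}=\exp\!\big(-(1+o(1))(1-\eta/2)^2c\big).
$$

Hence $K'Np\ge2\delta$ for large $m$. Some pair has sample mean $q$ with probability at least $1-e^{-2\delta}>\delta$.

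For the corresponding posterior, $\hat a_j=q$. Every other column sum is at most $e^{-B_1}\le1/4$, and

$$
\sum_{k\ne j}\hat a_k^2\le(K'-1)e^{-2B_1}\le K_0/m^2.
$$

Thus the empirical VWR is $q\le1/2-\beta$, and $K_{\rm eff}\le1+16K_0/m^2<K_0$ for large $m$. If $K_0=2$, then (18) and $K>m$ give $\sqrt K\,\mathrm{VSR}_\gamma(Q;S')\le q+3/m$. Since $1/m=o(\beta)$, both assertions follow. ∎

*Proof of Proposition 3.2.* Put $n=\lfloor B\rfloor$, $d=\lfloor b\rfloor$ and $D=\min\{nd,m\}$. Select $D$ cells of $[n]\times[d]$. An example of option 1 consists of a uniformly chosen selected cell $(t,s)$ and an independent fair bit $h$. Its candidate perturbations are indexed by $u\in\{0,1\}^d$, so the budget is $d\ln2\le b$.

Under $P$, the coordinates $w_{t,u}$ are independent standard Gaussians. Candidate $u$ has loss

$$
\mathbf 1\{w_{t,u}>0\}\,\mathbf 1\{u_s\ne h\}.
$$

All other options have zero loss.

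For $v=(v_1,\dots,v_n)\in(\{0,1\}^d)^n$, let $Q_v$ shift each coordinate $w_{t,v_t}$ by $\sqrt2$. Then $\mathrm{KL}=n\le B$. Put $p=\Pr(\mathcal N(0,1)\le\sqrt2)>0.92$. The best-response loss equals $p$ if $v_{t,s}\ne h$, and $1/2$ otherwise.

Choose $v_{t,s}$ to be a majority bit of the sample in each selected cell. Let $Z_1,\dots,Z_D$ be the sums of $2h-1$ over the examples in each cell, and let $G=\sum_l|Z_l|$. Then

$$
a_1-\hat a_1=(p-\tfrac12)\frac G{2m}\ge0.21\,\frac Gm.
$$

With $\lambda=m/D\ge1$, we have $\mathbb EZ_l^2=\lambda$ and $\mathbb EZ_l^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Z_l|\ge\sqrt\lambda/2$, so $\mathbb EG\ge\sqrt{Dm}/2$. Cauchy–Schwarz gives $\mathbb EG^2\le Dm$. By the Paley–Zygmund inequality, $G\ge\sqrt{Dm}/4$ with probability at least $1/16$.

On this event, $nd\ge Bb/4$ implies

$$
a_1-\hat a_1\ge0.026\min\{1,\sqrt{Bb/m}\}.
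$$

By (18), the empirical spectral term is at most $\sqrt{K/(K-1)}\,\hat a_1$. Taking $K$ large enough gives the constant $1/40$. ∎

## B Discussion and Limitations

**Inexact attacks.** Theorem 2.6 uses best responses on the training sample, which projected gradient methods need not find. Suppose a training attack achieves at least a fraction $\alpha$ of the optimal column sum for every option. Then (6) and (7) hold with the observed VWR and VSR divided by $\alpha$, because the proof uses only upper bounds on $|\hat a|_\infty$ and $|\hat a|_2$. We make no claim for training attacks without such a guarantee.

**Range of optimality.** Proposition 3.1 concerns leading terms in the stated asymptotic regime. At moderate sizes, the additive $9/4$ in (5) can outweigh its gain over (2). For $1\le b<\ln m$, the upper and lower bounds for best responses differ by a factor of order at most $\sqrt{(\ln m)/b}$.

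**Numerical use.** The constant $210$ has not been optimized, and we report no experiments. Theorem 2.6 identifies the rate but does not give useful numerical certificates for few-shot adaptation.
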